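# A SHORT PROOF OF THE PROXIMAL CHARACTERIZATIONS OF REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang proved that, for a Banach space with a locally uniformly convex and Fréchet differentiable norm, reflexivity is equivalent to the proximal extremal principle, to the proximal fuzzy sum rule, and to the density of boundary points with a nonzero proximal normal in every closed set's boundary. We give a direct proof in which one multiplier rule yields both principles. It needs no Fréchet calculus, no approximation of Fréchet normals by proximal ones, and no appeal to James' theorem.

*Mathematics subject classification*: primary 49J52; secondary 46B10.
*Keywords and phrases*: proximal normal, extremal principle, fuzzy sum rule, distance function, reflexive space.

## 1. Introduction

In what follows, $X$ is a real Banach space with dual $X^*$, and its norm is locally uniformly convex and Fréchet differentiable away from the origin. We write $\mathbb B$ for the closed unit ball of the space at hand and $d_\Omega$ for the distance to a non-empty set $\Omega$.

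Fabian [7], Mordukhovich and Shao [12], and Fabian and Mordukhovich [8] characterized Asplund spaces by means of Fréchet normals and subgradients. Wang [13, Theorem 3.2] showed that the corresponding proximal statements characterize the reflexivity of $X$. His proof, the only one known to us, has two stages. It first imports the Fréchet extremal principle and fuzzy sum rule. It then approximates Fréchet normals and subgradients by proximal ones, using Lau's nearest point theorem [9] and the strong exposure of the dual ball. As noted in [13], the approximation of subgradients also follows from Loewen [11]. The converse implications use James' theorem and a further argument based on Ekeland's principle.

This note replaces the two stages by one. In the reflexive case, a Fréchet subgradient of $d_\Omega^2$ is already a proximal normal. We therefore minimize a smooth perturbation of

$$\sqrt{\psi^2+d_\Omega^2}$$

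and obtain a multiplier rule with proximal normals at once (Proposition 3.4). One choice of $\psi$ gives the extremal principle and another gives the sum rule. For the converses it is enough to test half-spaces.

The two lemmas behind the rule come from Borwein and Preiss [4] and from Borwein and Fitzpatrick [2]. They are the ingredients of the known proof of Lau's theorem surveyed in [3, Section 1.2], and we prove both in full. Square-root penalties are familiar in optimal control [10]. Our contribution is to show that, with this penalty, the work needed for Lau's theorem alone already delivers both proximal principles. Beyond elementary functional analysis we quote only the theorems of Goldstine and of Bishop and Phelps, in the last step.

## 2. Constructs in proximal analysis

The letter $Z$ stands for a finite product of copies of $X$ and $\mathbb R$. As in [13], products are normed by $\|(z_1,z_2)\|^2=\|z_1\|^2+\|z_2\|^2$. Thus $\|\cdot\|^2$ is Fréchet differentiable on $Z$, and its derivative at $z$ has norm $2\|z\|$.

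Local uniform convexity means that $x_n\to x$ whenever $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$. It gives $Z$ the *Kadec property*: if $z_n\to z$ weakly and $\|z_n\|\to\|z\|$, then $z_n\to z$ in norm. Indeed, weak lower semicontinuity of the norm forces $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ in each coordinate.

We say that $z^*\in Z^*$ *attains its norm along* $w$ if $w\ne0$ and $\langle z^*,w\rangle=\|z^*\|\|w\|$. The following notions will be used.

(a) The *proximal normal cone* $N_P(z;\Omega)$ at $z\in\Omega$ consists of $0$ and all $z^*$ that attain their norm along some $w$ with $d_\Omega(z+w)=\|w\|$.

(b) The *proximal subdifferential* $\partial_p\phi(x)$, at a point where $\phi$ is finite, consists of all $x^*$ with $(x^*,-1)\in N_P((x,\phi(x));\operatorname{epi}\phi)$.

(c) The *Fréchet subdifferential* $\partial_Ff(u)$ of a real-valued $f$ consists of all $e^*$ with $f(u+h)\ge f(u)+\langle e^*,h\rangle-o(\|h\|)$.

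Two properties follow directly from (a). First, every $z^*\in N_P(z;\Omega)$ satisfies

$$\langle z^*,y-z\rangle\le o(\|y-z\|)\quad\text{as } y\to z,\ y\in\Omega. \tag{2.1}$$

For if $z^*\ne0$, then $z^*/\|z^*\|$ is the derivative of the norm at $w$, and $\|w-(y-z)\|\ge\|w\|$.

Second, the equality case of the Cauchy–Schwarz inequality shows that

$$\begin{gathered}\text{if $(z_1^*,z_2^*)$ attains its norm along $(w_1,w_2)$,}\\ \text{then each nonzero $z_i^*$ attains its norm along $w_i$.}\end{gathered} \tag{2.2}$$

Since $d_{\Omega_1\times\Omega_2}^2(u_1,u_2)=d_{\Omega_1}^2(u_1)+d_{\Omega_2}^2(u_2)$, this gives

$$N_P((z_1,z_2);\Omega_1\times\Omega_2)\subset N_P(z_1;\Omega_1)\times N_P(z_2;\Omega_2). \tag{2.3}$$

A common point $\bar x$ of closed sets $\Omega_1,\Omega_2\subset X$ is *locally extremal* if it has a neighborhood $U$ such that

$$(\Omega_1-a_1)\cap(\Omega_2-a_2)\cap U=\emptyset \tag{2.4}$$

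for suitable $a_1,a_2\in X$ of arbitrarily small norm. The *proximal extremal principle* asserts that, for every such point and every $\epsilon>0$, there are $x_i\in\Omega_i$ and $x_i^*\in N_P(x_i;\Omega_i)$, $i=1,2$, with

$$\|x_i-\bar x\|\le\epsilon,\qquad \|x_1^*+x_2^*\|<\epsilon,\qquad \tfrac12-\epsilon\le\|x_i^*\|\le1+\epsilon. \tag{2.5}$$

The *proximal fuzzy sum rule* concerns functions $\phi_1,\phi_2:X\to(-\infty,+\infty]$ that are finite at $\bar x$, with $\phi_1$ lower semicontinuous and $\phi_2$ Lipschitz near $\bar x$. It asserts that, for all $x^*\in\partial_p(\phi_1+\phi_2)(\bar x)$ and $\delta,\epsilon>0$, there are $x_i\in X$ and $x_i^*\in\partial_p\phi_i(x_i)$, $i=1,2$, with

$$\|x_i-\bar x\|\le\delta,\qquad |\phi_i(x_i)-\phi_i(\bar x)|\le\delta,\qquad \|x_1^*+x_2^*-x^*\|\le\epsilon. \tag{2.6}$$

## 3. Proximal characterizations of reflexive spaces

The first lemma is a special case of the Borwein–Preiss principle [4], proved by the usual iteration.

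**LEMMA 3.1.** *Let $f:Z\to[0,\infty)$ be continuous, let $\epsilon,\lambda>0$, and suppose that $f(0)<\epsilon\lambda$. Then there are $u\in Z$ and $e^*\in\partial_Ff(u)$ with $\|u\|<\lambda$ and $\|e^*\|\le3\epsilon$.*

PROOF. Fix $\gamma>0$ with $f(0)+2\gamma\lambda^2<\epsilon\lambda$ and $8\gamma\lambda\le\epsilon$. Starting from $f_0=f+(\epsilon/\lambda)\|\cdot\|^2$, choose $u_k\in\lambda\mathbb B$ and define $f_{k+1}$ so that

$$f_k(u_k)\le\inf_{\lambda\mathbb B}f_k+\gamma8^{-k},\qquad f_{k+1}=f_k+\gamma2^{-k}\|\cdot-u_k\|^2.$$

As $f_{k+1}(u_k)=f_k(u_k)$, we have

$$\gamma2^{-k}\|u_{k+1}-u_k\|^2=f_{k+1}(u_{k+1})-f_k(u_{k+1})\le2\gamma8^{-k}.$$

Hence $u_k$ converges to some $u$. On $\lambda\mathbb B$ the functions $f_k$ converge uniformly to $f+g$, where

$$g=(\epsilon/\lambda)\|\cdot\|^2+\gamma\sum_{k\ge0}2^{-k}\|\cdot-u_k\|^2,$$

so $u$ minimizes $f+g$ there. In particular $(\epsilon/\lambda)\|u\|^2\le f(0)+g(0)<\epsilon\lambda$, and thus $\|u\|<\lambda$. The series of derivatives converges uniformly on bounded sets, so $g$ is Fréchet differentiable and $\|g'(u)\|\le2\epsilon+8\gamma\lambda\le3\epsilon$. Take $e^*=-g'(u)$. □

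The second lemma is the argument of Borwein and Fitzpatrick [2], written for the squared distance.

**LEMMA 3.2.** *Let $X$ be reflexive, let $\Omega\subset Z$ be non-empty and closed, and let $v^*\in\partial_F(\frac12d_\Omega^2)(u)$. Then $\|v^*\|=d_\Omega(u)$, and $v^*\in N_P(z;\Omega)$ for some $z\in\Omega$ with $\|u-z\|=d_\Omega(u)$.*

PROOF. Put $d=d_\Omega(u)$. From $d_\Omega(u+h)\le d+\|h\|$ we get $\|v^*\|\le d$. If $d=0$, take $z=u$. Otherwise choose $w_n$ with $u-w_n\in\Omega$ and $\|w_n\|\to d$. By reflexivity we may assume that $w_n\to w$ weakly, and then $\|w\|\le d$. As $t\downarrow0$,

$$\tfrac12(1-t)^2\|w_n\|^2\ge\tfrac12d_\Omega^2(u-tw_n)\ge\tfrac12d^2-t\langle v^*,w_n\rangle-o(t),$$

uniformly in $n$ because $(w_n)$ is bounded. Let $n\to\infty$, divide by $t$, and let $t\downarrow0$. This yields

$$d^2\le\langle v^*,w\rangle\le\|v^*\|\|w\|\le d^2.$$

So $\|v^*\|=\|w\|=d$, and $v^*$ attains its norm along $w$. By the Kadec property $w_n\to w$ in norm. Therefore $z=u-w$ belongs to $\Omega$ and has the required properties. □

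We turn to Wang's theorem.

**THEOREM 3.3.** *For a Banach space $X$ whose norm is locally uniformly convex and Fréchet differentiable, the following statements are equivalent.*

(i) *$X$ is reflexive.*

(ii) *$X$ satisfies the proximal extremal principle.*

(iii) *For every non-empty closed $\Omega\subset X$, the points $x\in\operatorname{bd}\Omega$ with $N_P(x;\Omega)\ne\{0\}$ are dense in $\operatorname{bd}\Omega$.*

(iv) *$X$ satisfies the proximal fuzzy sum rule.*

PROOF. We show that (i) implies both (ii) and (iv), that (ii) implies (iii), and that each of (iii) and (iv) implies (i). The first two implications rest on the following multiplier rule.

**PROPOSITION 3.4.** *Let $X$ be reflexive, and let $\Omega\subset Z$ be closed with $0\in\Omega$. Let $\psi:Z\to\mathbb R$ be $L$-Lipschitz, and Fréchet differentiable wherever it is positive. Suppose that $\lambda>0$, $0<\epsilon\le1/6$,*

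$$\psi>0\ \text{ on }\ \Omega\cap\lambda\mathbb B,\qquad\text{and}\qquad\psi(0)<\epsilon\lambda.$$

*Then there are $u\in Z$ with $\psi(u)>0$, $z\in\Omega\cap2\lambda\mathbb B$ and $z^*\in N_P(z;\Omega)$ such that*

$$\|z^*+\psi'(u)\|\le6(1+L)\epsilon.$$

To prove this, replace $\psi$ by $\max\{\psi,0\}$. Then $\frac12\psi^2$ is Fréchet differentiable everywhere, with derivative $\psi\psi'$ where $\psi>0$ and derivative $0$ elsewhere. Apply Lemma 3.1 to

$$f=\sqrt{\psi^2+d_\Omega^2}$$

to obtain $u$ and $e^*$. By hypothesis $f$ has no zero in $\lambda\mathbb B$, so $f(u)>0$. The inequality $\frac12f^2-\frac12f(u)^2\ge f(u)(f-f(u))$ shows that $f(u)e^*\in\partial_F(\frac12f^2)(u)$. Hence

$$v^*:=f(u)e^*-(\tfrac12\psi^2)'(u)\in\partial_F(\tfrac12d_\Omega^2)(u).$$

Lemma 3.2 gives $z\in\Omega$ with $v^*\in N_P(z;\Omega)$ and $\|z\|\le\|u\|+d_\Omega(u)\le2\|u\|<2\lambda$. It also gives $d_\Omega(u)=\|v^*\|$. Since $\|e^*\|\le3\epsilon\le\frac12$, it follows that

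$$f(u)\le\psi(u)+\|v^*\|\le(1+L)\psi(u)+\tfrac12f(u).$$

Thus $0<f(u)\le2(1+L)\psi(u)$, and we may put $z^*=v^*/\psi(u)$. Then $z^*+\psi'(u)=f(u)e^*/\psi(u)$ has norm at most $6(1+L)\epsilon$. The proposition is proved.

**(i) implies (ii):** We use the customary function from proofs of the extremal principle [12]. Translate the locally extremal point to $0$ and let $0<\epsilon\le1/6$. Choose $\lambda\in(0,\epsilon)$ with $2\lambda\mathbb B\subset U$, and then $a_1,a_2$ satisfying (2.4) with $\|a_i\|<\epsilon\lambda/2$. Put

$$\Omega=\Omega_1\times\Omega_2,\qquad\psi(x_1,x_2)=\|(x_1-a_1)-(x_2-a_2)\|.$$

Then $\psi(0)<\epsilon\lambda$, and $\psi>0$ on $\Omega\cap\lambda\mathbb B$ by (2.4). Wherever $\psi$ is positive, its derivative has the form $(p^*,-p^*)$ with $\|p^*\|=1$. Proposition 3.4 with $L=\sqrt2$, together with (2.3), gives such a $p^*$, points $x_i\in\Omega_i$ and normals $x_i^*\in N_P(x_i;\Omega_i)$ with

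$$\|x_i\|\le2\epsilon,\qquad\|x_1^*+p^*\|<15\epsilon,\qquad\|x_2^*-p^*\|<15\epsilon.$$

So (2.5) holds with $30\epsilon$ in place of $\epsilon$, which suffices.

**(i) implies (iv):** We double the variables, as is usual for sum rules [5]. Assume that $\bar x=0$ and $\phi_1(0)=\phi_2(0)=0$. Let $x^*\in\partial_p(\phi_1+\phi_2)(0)$, and let $\phi_2$ be $K$-Lipschitz on an open ball $V$ about $0$. Put

$$\Omega=\operatorname{epi}\phi_1\times\overline{\operatorname{epi}\phi_2}.$$

Taking the closure changes neither the part of $\operatorname{epi}\phi_2$ above $V$ nor the distance function. It therefore leaves the proximal normals above $V$ unchanged.

If $z=(x_1,r_1,x_2,r_2)\in\Omega$ and $x_1,x_2\in V$, then $(x_1,\,r_1+r_2+K\|x_1-x_2\|)$ lies in $\operatorname{epi}(\phi_1+\phi_2)$ and has norm $O(\|z\|)$. By (2.1),

$$r_1+r_2-\langle x^*,x_1\rangle+K\|x_1-x_2\|\ge-o(\|z\|). \tag{3.1}$$

Given $0<\epsilon\le1/6$, we can therefore choose $\lambda\in(0,\epsilon)$ such that $2\lambda\mathbb B\subset V$ and the left side of (3.1) is at least $-\eta$ on $\Omega\cap\lambda\mathbb B$, where $\eta=\epsilon\lambda/3$. The Fréchet differentiable function

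$$\psi(z)=r_1+r_2-\langle x^*,x_1\rangle+\sqrt{K^2\|x_1-x_2\|^2+\eta^2}+\eta$$

is then positive on $\Omega\cap\lambda\mathbb B$, and $\psi(0)=2\eta<\epsilon\lambda$. At every point, $-\psi'$ has the form $(x^*-p^*,-1,p^*,-1)$ with $\|p^*\|\le K$. In particular, $\psi$ has a Lipschitz constant depending only on $K$ and $\|x^*\|$.

Proposition 3.4 and (2.3) give such a $p^*$, points $(x_i,r_i)\in\operatorname{epi}\phi_i$ of norm at most $2\lambda$, and normals $(y_i^*,-s_i)\in N_P((x_i,r_i);\operatorname{epi}\phi_i)$ with

$$y_1^*=x^*-p^*+O(\epsilon),\qquad y_2^*=p^*+O(\epsilon),\qquad s_i=1+O(\epsilon).$$

The implied constants depend only on $K$ and $\|x^*\|$, so $s_i>0$ for small $\epsilon$. Then $r_i=\phi_i(x_i)$, since otherwise the points $(x_i,r_i-t)$, $t\downarrow0$, would violate (2.1). Hence $x_i^*=y_i^*/s_i$ belongs to $\partial_p\phi_i(x_i)$, and

$$\|x_i\|\le2\epsilon,\qquad|\phi_i(x_i)|\le2\epsilon,\qquad x_1^*+x_2^*=x^*+O(\epsilon).$$

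As $\epsilon$ can be taken arbitrarily small, (2.6) follows.

**(ii) implies (iii):** This step is the same as in [12, 13]. If $\bar x\in\operatorname{bd}\Omega$, there are arbitrarily small $a$ with $\bar x\notin\Omega-a$. So $\bar x$ is locally extremal for the sets $\Omega$ and $\{\bar x\}$. For $\epsilon<1/2$, (2.5) provides a nonzero proximal normal to $\Omega$ at a point within $\epsilon$ of $\bar x$. By (2.1), that point is not interior to $\Omega$.

**Each of (iii) and (iv) implies (i):** We simplify the test set of [13] to a half-space $H=\{z\in Z:\langle z^*,z\rangle\le0\}$ with $z^*\ne0$. If $H$ has a nonzero proximal normal at some $z$, there is $w\neq0$ with $d_H(z+w)=\|w\|$. Then

$$\|z^*\|\|w\|=\|z^*\|\,d_H(z+w)=\langle z^*,z+w\rangle\le\langle z^*,w\rangle,$$

so $z^*$ attains its norm.

Now let $0\ne x^*\in X^*$. Under (iii), the observation applies to $z^*=x^*$. Under (iv), take $\phi_1=x^*$ and $\phi_2=-x^*$. Since $0\in\partial_p(\phi_1+\phi_2)(0)$, the function $\phi_1$ has a proximal subgradient somewhere. Its epigraph is the half-space defined by $z^*=(x^*,-1)$. So this functional attains its norm, and by (2.2) so does $x^*$. In either case, every member of $X^*$ attains its norm.

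We finish with the classical argument for spaces with a Fréchet differentiable dual norm (see [6]). Suppose that a unit vector $x^{**}\in X^{**}$ attains its norm at a unit vector $x^*$, and choose a unit vector $x$ with $\langle x^*,x\rangle=1$. By Goldstine's theorem, the unit ball of $X$ is weak\* dense in that of $X^{**}$, so some net $(x_\alpha)$ in the former converges weak\* to $x^{**}$. Then $\langle x^*,x_\alpha\rangle\to1$, whence $\|x_\alpha\|\to1$ and $\|x_\alpha+x\|\to2$. Local uniform convexity, which applies equally to nets, gives $x_\alpha\to x$. Thus $x^{**}=x$.

The closed subspace $X$ of $X^{**}$ therefore contains every norm-attaining functional on $X^*$. By the Bishop–Phelps theorem [1], the norm-attaining functionals on a Banach space are norm dense in its dual. Hence $X=X^{**}$. □

REMARK. Before the last two paragraphs, local uniform convexity was used only through the Kadec property. Those paragraphs may be replaced by James' theorem, which states that a Banach space is reflexive if every continuous linear functional on it attains its norm (see [6]). With that replacement, the proof establishes Theorem 3.3 for every Fréchet differentiable norm with the Kadec property.
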